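# Exact Worst-case Ratios of Scenario Group Bounds for Nested Mean-CVaR on Wide Scenario Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Group subproblem methods bound a multi-stage stochastic program from below by solving it on small groups of scenarios and combining the optimal values. We determine how strong such bounds can be under a nested mean-CVaR objective. We consider trees with $T$ stages and $N$ equally likely children per node, where $T$ is fixed and $N\to\infty$. Costs are nonnegative, and the cost-to-go and the number of states are bounded. Suppose that the groups have a large constant size and each scenario lies in at most $D$ of them. Then the best worst-case ratio of the optimal value to a valid bound is

$$\mathbb E\max\{q_1\cdots q_{T-2},\;U/D\}.$$

Here the $q_t$ are independent extreme densities of the one-step risk measures, and $U$ is the largest value of their product. For pure CVaR the ratio is $1+(U-1)/D$. No group objectives and no rule for combining the optimal values do better, even with groups of size $o(N)$. A randomized construction based on expander graphs approaches the ratio in expectation, and every realization of it is a valid bound. Hence overlapping groups of constant size can come arbitrarily close to the optimal value. In contrast, disjoint groups lose the full factor $U$, and so do convex schemes with any overlap that are valid at all cost scales. We give the corresponding ratios for groups of polynomial size, and we correct a bound of Mahmutoğulları, Çavuş and Aktürk for groups that split subtrees.

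**Keywords:** Stochastic programming; Mixed-integer multi-stage problems; Dynamic risk measures; Scenario grouping; Expander graphs.

## 1 Introduction

Risk-averse multi-stage problems with integer variables are often too large to solve, so candidate policies must be assessed with lower bounds. Scenario grouping supplies bounds without any assumption of convexity or stagewise independence. The idea goes back to Birge [1982]. It was developed for risk-neutral problems by Sandıkçı et al. [2013], Maggioni et al. [2016] and Sandıkçı and Özaltın [2017], and for risk functionals that are concave in the distribution by Maggioni and Pflug [2016]. Ryan et al. [2020] optimize the choice of groups. See Maggioni and Spinelli [2027] for a survey.

Mahmutoğulları et al. [2018] bring the method to nested mean-CVaR. They partition the scenarios, use one coherent risk measure inside the groups, and combine the optimal values with another. They compare several such convolutions and partitions experimentally, and leave the best grouping as an open direction. Bayraksan et al. [2024] develop related bounds for $\phi$-divergence and Wasserstein ambiguity sets. To our knowledge, these works leave the basic question unanswered: how close to the optimal value can any bound computed from small groups come?

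We answer this question for wide uniform trees, nonnegative costs, bounded cost-to-go and a bounded number of states. The answer depends on the size of the groups and on their *overlap*, the largest number of groups containing one scenario. Theorem 1 gives the exact worst-case ratio in terms of these two quantities. It has three consequences.

1. **Small disjoint groups lose a factor exponential in the horizon.** This holds for all group objectives and all ways of combining the optimal values. To remove the loss due to one more stage, the groups must grow by a factor of order $N$.
2. **Convex schemes gain nothing from overlap in the worst case.** This covers all convolutions of coherent risk measures.
3. **Overlap and nonconvexity together remove the loss.** In our subproblems the decision maker may choose, at each node, the most favorable of several blocks of children. A suitably scaled average of the optimal values is always a valid bound. With groups of constant size, its expectation approaches the best ratio permitted by the overlap.

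We also show that the lower bound of Mahmutoğulları et al. [2018] can exceed the optimal value when groups split second-stage subtrees, and we find the sharp correcting factor.

Several ideas used here come from other work. Inner sampling is known to bias a nested risk estimate upward [Gordy and Juneja, 2010]. Our impossibility proof uses the fact that randomization can reduce risk [Delage et al., 2019]. Scaling factors between static and nested risk measures are studied by Iancu et al. [2015]. The construction combines expander sampling [Goldreich and Wigderson, 1997], two-point sampling [Chor and Goldreich, 1989] and the second-moment argument of Tanner [1984].

Section 2 defines the problems and the bounding schemes. Section 3 states and proves the results. Section 4 evaluates the ratio numerically, and Section 5 concludes.

## 2 Multi-stage Problems with Nested Mean-CVaR Objective

We write $[n]=\{1,\dots,n\}$, and $\operatorname{avg}$ denotes a uniform average.

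### 2.1 Mean-CVaR

For $t=1,\dots,T-1$, fix $\epsilon_t\in(0,1]$ and $\alpha_t\in(0,1)$, and let

$$\rho_t(Y)=(1-\epsilon_t)\mathbb E[Y]+\epsilon_t\,\mathrm{CVaR}_{\alpha_t}(Y),\qquad \ell_t=1-\epsilon_t,\qquad u_t=1+\frac{\epsilon_t\alpha_t}{1-\alpha_t}.$$

On a finite probability space we have [Rockafellar and Uryasev, 2002; Shapiro et al., 2009]

$$\rho_t(Y)=\max\{\mathbb E[\mu Y]:\ \ell_t\le\mu\le u_t,\ \mathbb E[\mu]=1\},\tag{1}$$

$$\rho_t(Y)=\min_{\eta}\ \big\{\eta+\mathbb E[u_t(Y-\eta)_+-\ell_t(\eta-Y)_+]\big\}.\tag{2}$$

The minimum in (2) is attained at a value of $Y$. We call the vectors $\mu$ feasible in (1) *densities*. We write $\rho_t(Y\mid A)$ for the risk of $Y$ under the conditional distribution given $A$.

Let $q_1,\dots,q_{T-1}$ be independent, with $q_t=u_t$ with probability $1-\alpha_t$ and $q_t=\ell_t$ otherwise. Note that $\mathbb E[q_t]=1$.

**Lemma 1:** Let $Y\ge0$.

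(i) If $\ell_t\le\mu\le u_t$ and $\mathbb E[\mu]\le1$, then $\mathbb E[\mu Y]\le\rho_t(Y)$. Moreover, $\mathbb E[Y]\le\rho_t(Y)\le u_t\mathbb E[Y]$, with equality on the right if $P(Y>0)\le1-\alpha_t$.

(ii) For disjoint events $A_b$ of positive probability, $\sum_bP(A_b)\rho_t(Y\mid A_b)\le\rho_t(Y)$.

(iii) Let $\psi\ge0$ be convex and nondecreasing on $[0,\infty)$, with $\psi(a)/a$ nonincreasing for $a>0$. Then $\mathbb E[\psi(\mu)Y]\le\mathbb E[\psi(q_t)]\,\rho_t(Y)$ for every density $\mu$.

*Proof:* (i) Increase $\mu$ to a density and use (1). The two inequalities also follow from (1). For the equality, take $\mu=u_t$ on $\{Y>0\}$ and $\mu=\ell_t$ elsewhere.

(ii) Use an optimal conditional density on each $A_b$ and the value 1 elsewhere. The result is a density.

(iii) On $[\ell_t,u_t]$, the function $\psi$ lies below its chord $c_0+c_1\mu$. The assumptions give $c_1\ge0$ and

$$c_0=\frac{u_t\psi(\ell_t)-\ell_t\psi(u_t)}{u_t-\ell_t}\ge0.$$

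Hence $\mathbb E[\psi(\mu)Y]\le(c_0+c_1)\rho_t(Y)$. Finally, $c_0+c_1=\mathbb E[\psi(q_t)]$. □

Part (ii) is the bound $\mathbb E\circ\rho$ of Mahmutoğulları et al. [2018].

### 2.2 The Multi-stage Problem

Let $\Omega_t$ be the set of nodes at stage $t$, and let $\Omega=\Omega_T$ be the set of scenarios. A node $w$ has parent $w^-$ and set of children $C(w)$. Unless stated otherwise, every node before stage $T$ has $N$ equally likely children. For $Z\in\mathbb R^\Omega$, define

$$V_Z(\omega)=Z(\omega)\quad(\omega\in\Omega),\qquad V_Z(w)=\rho_t(V_Z\mid C(w))\quad(w\in\Omega_t,\ t<T).$$

The nested risk $\varrho(Z)$ is the value of $V_Z$ at the root.

A *problem* specifies a feasible set $\mathcal X_w(x_{w^-})$ and a cost $f_w(x_w)\ge0$ at each node. The sets and costs are otherwise arbitrary, and we consider only feasible problems. A policy determines the vector $Z$ of total scenario costs, and the optimal value is $z^*=\inf\varrho(Z)$ over all feasible policies. The cost-to-go functions satisfy

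$$Q_w(x_{w^-})=\inf_{x_w\in\mathcal X_w(x_{w^-})}\Big\{f_w(x_w)+\rho_t\big((Q_v(x_w))_{v\in C(w)}\big)\Big\}.$$

The last term is absent at stage $T$, and the value at the root is $z^*$.

We call a problem an *$(M,\Delta)$-problem* if the following holds at every node $w$ before stage $T$. As $x_w$ ranges over the decisions reachable at $w$, the vector $(Q_v(x_w))_{v\in C(w)}$ takes at most $M$ values, all with entries in $[0,\Delta]$. For example, a problem with $d$ binary state variables, relatively complete recourse and total costs at most $\Delta$ is a $(2^d,\Delta)$-problem.

### 2.3 Group Schemes

A *group* is a nonempty set $S\subseteq\Omega$. A policy on $S$ makes feasible decisions at the nodes on the paths to $S$. Let $\mathcal Z(S)\subseteq\mathbb R^S$ be the set of total cost vectors of these policies.

A *scheme* consists of groups $S_1,\dots,S_J$, functions $g_j:\mathbb R^{S_j}\to\mathbb R$ and a real-valued function $\Phi$. It returns

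$$LB=\Phi(z^1,\dots,z^J),\qquad z^j=\inf\{g_j(Z):Z\in\mathcal Z(S_j)\}.$$

We use the following terms.

- A scheme is *valid* if $LB\le z^*$ for every problem on the tree.
- Its *size* is $\max_j|S_j|$.
- Its *overlap* is the largest number of groups containing one scenario.
- It is *convex* if $\Phi$ and all $g_j$ are finite, convex and nondecreasing.

The convolution schemes of Mahmutoğulları et al. [2018] are convex and have overlap 1. A scheme may be tailored to a particular problem, provided that it remains valid for the others.

## 3 Bounds

### 3.1 Main Result

A node at stage $r$ has $N^{T-r}$ scenarios below it. For $r\in[T-1]$ and an integer $D\ge1$, define

$$U_r=u_1\cdots u_{r-1},\qquad \Gamma_r(D)=\mathbb E\max\Big\{q_1\cdots q_{r-1},\ \frac{U_r}{D}\Big\}.\tag{3}$$

Empty products equal 1.

**Theorem 1:** Fix $T$, the risk parameters, $r\in[T-1]$, $D\ge1$ and $\delta>0$.

(a) For every $M$ there is a constant $s_0$ such that, for all large $N$, there is a random scheme with the following properties. Its distribution does not depend on the problem. Every realization is valid, has overlap at most $D$, and has size at most $s_0N^{T-r-1}$. For every $\Delta$ and every $(M,\Delta)$-problem,

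$$\mathbb E[LB]\ \ge\ \frac{z^*-\delta\Delta}{(1+\delta)\,\Gamma_r(D)}.$$

For $D=1$ the scheme can be chosen convex.

(b) There are constants $M,\Delta$ and, for all large $N$, an $(M,\Delta)$-problem $\mathcal P_N$ such that

$$\liminf_{N\to\infty}z^*(\mathcal P_N)\ge\Gamma_r(D)-\delta,\qquad\limsup_{N\to\infty}LB(\mathcal P_N)\le1.$$

The second inequality holds for every sequence of valid schemes with overlap at most $D$ and size $o(N^{T-r})$.

(c) For valid convex schemes of size $o(N^{T-r})$ and arbitrary overlap, statement (b) holds with $U_r$ in place of $\Gamma_r(D)$.

Thus $\Gamma_r(D)$ is the exact worst-case ratio for all sizes from a large multiple of $N^{T-r-1}$ up to $o(N^{T-r})$. For convex schemes the exact ratio is $\Gamma_r(1)=U_r$. The choice $r=T-1$ corresponds to groups of constant size.

On $[0,U_r]$ we have $\max\{q,U_r/D\}\le U_r/D+(1-1/D)q$, with equality at both endpoints. Therefore

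$$\max\{1,\,U_r/D\}\ \le\ \Gamma_r(D)\ \le\ 1+\frac{U_r-1}{D}.\tag{4}$$

The right inequality is an equality for pure CVaR, that is, when all $\epsilon_t=1$. Also, (3) shows that

$$\Gamma_r(D)=1\quad\text{if and only if}\quad D\,\ell_1\cdots\ell_{r-1}\ge u_1\cdots u_{r-1}.\tag{5}$$

In particular, take $r=T-1$ and $D\ge(U_{T-1}-1)/\delta$. Part (a) then gives a valid bound with expectation at least $(z^*-\delta\Delta)/(1+\delta)^2$. The size of its groups does not depend on $N$, and their sizes sum to at most $D|\Omega|$.

We prove (a) in Sections 3.2–3.4, (b) in Section 3.5 and (c) in Section 3.6.

### 3.2 Lower Bounds from Partitions

Let $S_1,\dots,S_J$ partition $\Omega$, and let $z^j$ be the optimal value of the problem under $P(\cdot\mid S_j)$. Theorem 1 of Mahmutoğulları et al. [2018], in the preprint version to which we refer, implies that $\sum_jP(S_j)z^j\le z^*$ for every partition. Its proof treats the second-stage cost-to-go as unaffected by grouping. This is correct when the groups consist of whole second-stage subtrees. Otherwise the conclusion can fail.

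**Example 1:** Let $T=3$, $N=4$, $\epsilon_t=1$ and $\alpha_t=1/2$, with no decisions. Scenario $(i,i')\in[4]^2$ costs 1 if $i=i'$ and 0 otherwise. Every second-stage node has value $1/2$, so $z^*=1/2$.

Take $S_1=\{(i,i'):i'\le2\}$ and $S_2=\{(i,i'):i'\ge3\}$. In each group, two second-stage nodes have value 1 and two have value 0. Hence $z^1=z^2=1>z^*$.

This partition spreads the expensive scenarios evenly over the groups, as does the strategy that performs best in their experiments. The next result restores validity.

**Proposition 1:** Consider any finite tree with positive probabilities. Suppose that each group of the partition consists of whole subtrees rooted at stage $r+1$. Then

$$\sum_jP(S_j)z^j\le U_r\,z^*.$$

In particular, the factor $U_{T-1}$ works for every partition.

*Proof:* Let $Z$ be the cost vector of a feasible policy, and let $V=V_Z$. Grouping does not change $V$ at stage $r+1$. For a node $w\in\Omega_r$ that meets $S_j$, let $V_j(w)$ be $\rho_r$ of $V$, conditional on the children of $w$ that belong to the group. Lemma 1(i), applied at stages $1,\dots,r-1$, gives

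$$z^j\le U_r\sum_{w\in\Omega_r}P(w\mid S_j)V_j(w).$$

Multiply by $P(S_j)$ and sum over $j$. By Lemma 1(ii) and then Lemma 1(i),

$$\sum_jP(S_j)z^j\le U_r\sum_wP(w)\sum_jP(S_j\mid w)V_j(w)\le U_r\sum_wP(w)V(w)\le U_r\,\varrho(Z).\quad\square$$

We show at the end of Section 3.5 that the factor $U_r$ cannot be reduced.

### 3.3 Lower Bounds from Overlapping Groups

Marcus et al. [2018] prove that, for all $n\ge1$ and $d\ge3$, there is a $d$-regular bipartite multigraph with $n$ vertices on each side whose nontrivial singular values are at most $2\sqrt{d-1}$. Cohen [2016] constructs such graphs in polynomial time. Consequently, there is a map $\gamma:[n]\times[d]\to[n]$ under which each point has $d$ preimages and

$$\operatorname{avg}_{i}\Big(\operatorname{avg}_{\kappa}\mathbf 1_A(\gamma(i,\kappa))-\pi\Big)^2\le\frac4d\,\pi(1-\pi)\tag{6}$$

for every $A\subseteq[n]$, where $\pi=|A|/n$.

Fix a prime $p\ge\max\{D,3\}$ and a block size $k$. Set

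$$K=Dp^2,\qquad\lambda=\frac1D+\frac4p,\qquad B=K^2\Big\lfloor\frac{N}{kK^2}\Big\rfloor,\qquad\beta=\frac{kB}{N},$$

where we assume $N\ge kK^2$. Then $\beta\le1$, and $\beta\to1$ as $N\to\infty$. Let $n_t=D(B/K)^{r+1-t}$ for $t\le r+1$, so that $n_{r+1}=D$ and $n_tK=Bn_{t+1}$.

**Lemma 2:** There are bijections $\sigma_t:[n_t]\times[K]\to[B]\times[n_{t+1}]$, $t\in[r]$, whose first components $b_t(i,\kappa)$ have the following properties.

(i) Let $t<r$, $A\subseteq[B]$ and $F=|A|/B$. Let $F_i$ be the fraction of indices $\kappa$ with $b_t(i,\kappa)\in A$. Then $\operatorname{avg}_i(F_i-F)^2\le4F/K$.

(ii) Let $I\subseteq[n_r]$ and $\pi=|I|/n_r>0$. Then the set $b_r(I\times[K])$ contains at least a fraction $\pi/(\pi+\lambda(1-\pi))$ of $[B]$.

*Proof:* It suffices to construct maps $b_t$ under which each element of $[B]$ has $n_{t+1}$ preimages.

For $t<r$, the number $n_{t+1}$ is a multiple of $B/K$, hence of $K$. Thus $n_t$ is a multiple of $B$. Use $n_t/B$ copies of the map $\gamma$ with $n=B$ and $d=K$. Then (6) gives (i).

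For $t=r$, we have $B=n_rp^2$. Identify $[B]$ with $[n_r]\times\mathbb F_p\times\mathbb F_p$. Take $\gamma$ with $n=n_r$ and $d=p$, identifying $[p]$ with $\mathbb F_p$. Give each $b=(i_0,\xi,\xi')$ the $D$ slots $h=0,\dots,D-1$, and attach slot $h$ to $\gamma(i_0,\xi+h\xi')$. Each $i\in[n_r]$ receives $Dp^2=K$ slots. Number them by $\kappa$, and let $b_r(i,\kappa)$ be the owner of that slot.

Choose $b$ uniformly, and let $X$ be the fraction of its slots attached to $I$. Each slot is attached to $I$ with probability $\pi$. For $h\ne h'$, the values $\xi+h\xi'$ and $\xi+h'\xi'$ are independent and uniform. By (6), the indicators of two different slots therefore have covariance at most $4\pi(1-\pi)/p$. Hence $\operatorname{Var}X\le\lambda\pi(1-\pi)$, and

$$P(X>0)\ge\frac{(\mathbb E X)^2}{\mathbb E[X^2]}\ge\frac{\pi}{\pi+\lambda(1-\pi)}.\quad\square$$

**The groups.** At every node $w$ of stage at most $r$, choose $B$ disjoint *blocks* $C_1(w),\dots,C_B(w)\subseteq C(w)$ of size $k$. Make these choices uniformly at random, independently for different nodes.

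Give each node $w$ of stage $t\le r+1$ the *copies* $(w,i)$, $i\in[n_t]$. For $t\le r$, each copy has $K$ *branches*. If $\sigma_t(i,\kappa)=(b,i')$, then branch $\kappa$ of $(w,i)$ consists of the copies $(v,i')$ with $v\in C_b(w)$.

Since $\sigma_t$ is a bijection, every copy has at most one parent copy. The $J=n_1$ copies of the root therefore generate disjoint trees of copies. Let $S_j$ consist of all scenarios below the stage-$(r+1)$ nodes that have a copy in tree $j$. These groups have size at most $(Kk)^rN^{T-r-1}$ and overlap at most $n_{r+1}=D$.

**The group objectives.** Set $G(v,i)=V_Z(v)$ at stage $r+1$. At stage $t\le r$, set

$$G(w,i)=\min_{\kappa\in[K]}\ \rho_t\big((G(v,i'))_{v\in C_b(w)}\big),\qquad\text{where }(b,i')=\sigma_t(i,\kappa).\tag{7}$$

Let $g_j(Z)=G(\mathrm{root},j)$, which depends only on $Z|_{S_j}$. When costs are bounded, the minimum in (7) can be modeled with $K$ binary variables per copy. Mixed-integer linear problems then have mixed-integer linear subproblems.

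Finally, let

$$\theta=\beta^{-r}\Big(\frac{p+1}{p-1}\Big)^{r-1}\,\mathbb E\max\{q_1\cdots q_{r-1},\ \lambda U_r\}.\tag{8}$$

**Algorithm 1** (lower bound with overlap $D$)

1. Construct the maps $\sigma_t$, draw the blocks, and form $S_1,\dots,S_J$.
2. For each $j$, compute $z^j=\inf\{g_j(Z):Z\in\mathcal Z(S_j)\}$.
3. Return $LB=\theta^{-1}\operatorname{avg}_jz^j$.

**Theorem 2:** For every choice of blocks and every $Z\ge0$, we have $\operatorname{avg}_jg_j(Z)\le\theta\,\varrho(Z)$. Hence every realization of Algorithm 1 is valid.

*Proof:* Write $V=V_Z$ and $c=\lambda U_r$. For $t\le r$ and $a\ge0$, define

$$\varphi_t(a)=\mathbb E\max\{a\,q_t\cdots q_{r-1},\,c\},\qquad\theta_t=\beta^{-(r-t+1)}\Big(\frac{p+1}{p-1}\Big)^{r-t}.$$

Each $\varphi_t$ satisfies the assumptions of Lemma 1(iii). Moreover, $c\le\varphi_t(a)\le c+a$, and $\varphi_t(a)=\mathbb E[\varphi_{t+1}(aq_t)]$ for $t<r$.

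We prove the following claim by backward induction on $t\le r$. For every $w\in\Omega_t$ and all weights $a_i\in[0,U_t]$, $i\in[n_t]$,

$$\operatorname{avg}_i\big[a_iG(w,i)\big]\le\theta_t\,V(w)\,\operatorname{avg}_i\varphi_t(a_i).\tag{9}$$

The theorem is the case $t=1$ with all $a_i=1$.

Fix $w\in\Omega_t$. Let $R_b=\rho_t(V\mid C_b(w))$ and $\bar R=\operatorname{avg}_bR_b$. For $\eta\ge0$, let $F(\eta)$ be the fraction of blocks with $R_b>\eta$. Lemma 1(ii) gives

$$\int_0^\infty F(\eta)\,d\eta=\bar R\le V(w)/\beta.\tag{10}$$

*Stage $t=r$.* Here $G(w,i)=\min_\kappa R_{b_r(i,\kappa)}$. Fix $\eta\ge0$, let $I=\{i:G(w,i)>\eta\}$, and suppose that $\pi=|I|/n_r>0$. Every block in $b_r(I\times[K])$ has $R_b>\eta$. Thus Lemma 2(ii) gives

$$F(\eta)\ge\frac{\pi}{\pi+\lambda(1-\pi)}.$$

Let $A=\operatorname{avg}_i[a_i\mathbf 1_I(i)]$, so that $A\le U_r\pi$. Since $\varphi_r(a)=\max\{a,\lambda U_r\}$,

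$$\operatorname{avg}_i\varphi_r(a_i)\ge A+\lambda U_r(1-\pi)\ge A\,\frac{\pi+\lambda(1-\pi)}{\pi}.$$

Hence $A\le F(\eta)\operatorname{avg}_i\varphi_r(a_i)$. This is also true when $I$ is empty. Integrating over $\eta$ and using (10) proves (9).

*Stage $t<r$.* For each $i$, discard the $K/p$ branches with the largest values $R_{b_t(i,\kappa)}$, breaking ties arbitrarily. Let $\chi_{i\kappa}=1$ for retained branches and $\chi_{i\kappa}=0$ otherwise. Define

$$\tau_i=\operatorname{avg}_\kappa\big[\chi_{i\kappa}R_{b_t(i,\kappa)}\big]=\int_0^\infty\big(F_i(\eta)-1/p\big)_+\,d\eta,$$

where $F_i(\eta)$ is the fraction of indices $\kappa$ with $R_{b_t(i,\kappa)}>\eta$. We have

$$(F_i-1/p)_+\le F+(F_i-F-1/p)_+\le F+\tfrac p4(F_i-F)^2.$$

By Lemma 2(i) and (10), it follows that

$$\tau_i\le\bar R+\Lambda_i,\qquad\text{where }\Lambda_i\ge0\ \text{ and }\ \operatorname{avg}_i\Lambda_i\le\frac pK\bar R=\frac{\bar R}{Dp}.\tag{11}$$

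Let $\mu_{i\kappa}$ be an optimal density in (1) for branch $\kappa$ in (7). The minimum in (7) is at most the average over the retained branches. Writing $(b,i')=\sigma_t(i,\kappa)$, we obtain

$$\operatorname{avg}_i[a_iG(w,i)]\le\frac p{p-1}\operatorname{avg}_{i,\kappa}\operatorname{avg}_{v\in C_b(w)}\big[a_i\chi_{i\kappa}\mu_{i\kappa}(v)\,G(v,i')\big].$$

Reindex the outer average by $(b,i')$. For fixed $b$ and $v\in C_b(w)$, the numbers $a_i\chi_{i\kappa}\mu_{i\kappa}(v)$ are weights in $[0,U_{t+1}]$ indexed by $i'$. Apply (9) at $v$ and return to the indices $(i,\kappa)$. The right side is then at most $\frac p{p-1}\theta_{t+1}H$, where

$$H=\operatorname{avg}_{i,\kappa}\operatorname{avg}_{v\in C_b(w)}\big[\varphi_{t+1}\big(a_i\chi_{i\kappa}\mu_{i\kappa}(v)\big)V(v)\big].$$

Apply Lemma 1(iii) on each block, with $\psi(\mu)=\varphi_{t+1}(a_i\chi_{i\kappa}\mu)$. Since $\varphi_t(0)=c$ and $b$ is uniformly distributed when $(i,\kappa)$ is,

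$$H\le\operatorname{avg}_{i,\kappa}\big[\varphi_t(a_i\chi_{i\kappa})R_b\big]=\operatorname{avg}_i\big[(\varphi_t(a_i)-c)\,\tau_i\big]+c\bar R.$$

Now use (11), together with $0\le\varphi_t(a_i)-c\le U_r$ and $U_r/D\le c\le\varphi_t(a_i)$. This gives

$$H\le\bar R\operatorname{avg}_i\varphi_t(a_i)+\frac{U_r\bar R}{Dp}\le\Big(1+\frac1p\Big)\bar R\operatorname{avg}_i\varphi_t(a_i).$$

With (10), this proves (9).

For validity, let $Z$ be the cost vector of any feasible policy. Its restriction to $S_j$ lies in $\mathcal Z(S_j)$, so $z^j\le g_j(Z)$. Hence $LB\le\varrho(Z)$. □

### 3.4 Quality of the Lower Bound

**Theorem 3:** For every $(M,\Delta)$-problem and every $j$,

$$\mathbb E[z^j]\ge z^*-\Delta\Big(\sum_{t=1}^ru_t\Big)\sqrt{\frac{\ln\big(2M(Kk)^r\big)}{2k}}.$$

This holds for any bijections $\sigma_t$, and does not use the properties in Lemma 2.

*Proof:* For $t\le r$, let $\zeta_t$ be the maximum of $\rho_t(Y)-\rho_t(Y\mid C_b(w))$ over all blocks $C_b(w)$ used at stage $t$ of tree $j$ and all cost-to-go vectors $Y$ at $w$.

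We first show that $z^j\ge z^*-\sum_t\zeta_t$. Fix a policy on $S_j$. Let $\bar f(w)$ be its cost accumulated strictly before $w$, and let $W(w)=\bar f(w)+Q_w(x_{w^-})$. We claim that every stage-$t$ copy in tree $j$ satisfies

$$G(w,i)\ge W(w)-\sum_{t'=t}^r\zeta_{t'}.$$

At stage $r+1$ this holds because the entire subtree of $w$ belongs to the group. At an earlier stage, put $Y=(Q_v(x_w))_{v\in C(w)}$. The induction hypothesis and the definition of $\zeta_t$ show that every branch in (7) has value at least

$$\bar f(w)+f_w(x_w)+\rho_t(Y)-\sum_{t'=t}^r\zeta_{t'}.$$

The first three terms sum to at least $W(w)$. This proves the claim, and $W(\mathrm{root})=z^*$.

It remains to bound $\mathbb E[\zeta_t]$. Let $\mu$ be an optimal density for $Y$ on $C(w)$, and let $A$ be a block. By (2), for some $\eta\in[0,\Delta]$,

$$\rho_t(Y\mid A)\ge\operatorname{avg}_A[\eta+\mu(Y-\eta)]\ge\min_{\eta'\in\{0,\Delta\}}\operatorname{avg}_A[\eta'+\mu(Y-\eta')].$$

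Each of the last two functions of the child has mean $\rho_t(Y)$ over $C(w)$ and takes values in an interval of length $u_t\Delta$.

Condition on the blocks chosen before stage $t$. This fixes the stage-$t$ copies in tree $j$ and the block indices that they use. Each of these blocks is a uniformly random $k$-subset. So $\zeta_t$ is bounded by a maximum of at most $2M(Kk)^r$ centered sample means.

The exponential moment bound of Hoeffding [1963] also holds for sampling without replacement. Each of these means is therefore sub-Gaussian with variance proxy $u_t^2\Delta^2/(4k)$. The expected maximum of $n$ sub-Gaussian variables with proxy $\varsigma^2$ is at most $\varsigma\sqrt{2\ln n}$. Summing over $t$ finishes the proof. □

*Proof of Theorem 1(a):* Since $\lambda=(1+4D/p)/D$, (8) gives

$$\theta\le\beta^{-r}\Big(\frac{p+1}{p-1}\Big)^{r-1}\Big(1+\frac{4D}p\Big)\Gamma_r(D).$$

Choose $p$ so that the product of the two middle factors is at most $\sqrt{1+\delta}$. Choose $k$ so that the error in Theorem 3 is at most $\delta\Delta$. For large $N$ we have $\beta^{-r}\le\sqrt{1+\delta}$. Theorems 2 and 3 and the inequality $LB\ge0$ give the claim, with $s_0=(Kk)^r$.

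For the convex scheme, take instead $D=K=1$ and $B=\lfloor N/k\rfloor$, with arbitrary bijections $\sigma_t$. The groups are then disjoint, each has probability $\beta^r/J$, and $g_j$ is the nested risk under $P(\cdot\mid S_j)$. Complete the groups to a partition by adding single stage-$(r+1)$ subtrees. The added subproblems have nonnegative values. So Proposition 1 shows that

$$LB=\beta^rU_r^{-1}\operatorname{avg}_jz^j$$

is valid, and Theorem 3 gives the required estimate. □

**Remark 1:** A tree with rational conditional probabilities becomes uniform when its subtrees are replicated, and replication preserves the cost-to-go functions. Algorithm 1 can therefore be applied to such trees. For $r=T-1$ the size bound is unchanged, but the overlap then refers to the replicas.

### 3.5 Limits of Schemes with Bounded Overlap

If $\Gamma_r(D)=1$, a problem with constant cost 1 proves Theorem 1(b). We assume from now on that $\Gamma_r(D)>1$. By (5), this means that $\ell_1\cdots\ell_{r-1}<U_r/D$.

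**The problems $\mathcal P_N$.** Fix an integer $m\ge\max_t2/(1-\alpha_t)$. At each node before stage $r$, divide the children into $m$ classes whose sizes differ by at most one. The classes along the path to $w\in\Omega_r$ form its *type* $y(w)\in[m]^{r-1}$. A scenario below $w$ has the same type as $w$. The probability of each type tends to $m^{1-r}$ as $N\to\infty$.

Define $q^m(y)=\prod_{t<r}q_t^m(y_t)$, where $q_t^m(y_t)=u_t$ if $y_t\le(1-\alpha_t)m-2$ and $q_t^m(y_t)=\ell_t$ otherwise. Let

$$L=\{y\in[m]^{r-1}:q^m(y)\le U_r/D\}.$$

This set contains $(m,\dots,m)$. For $x\in L$, put

$$Y^x(y)=\begin{cases}1,&y\notin L,\\|L|/D,&y=x,\\0,&y\in L\setminus\{x\}.\end{cases}$$

At each node of stage $t\in\{r,\dots,T-1\}$, mark $\lfloor(1-\alpha_t)N\rfloor$ children. For $w\in\Omega_r$, let $E_w$ be the set of scenarios reached from $w$ through marked children only, and let $E=\bigcup_wE_w$. All sets $E_w$ have the same size $e=\Theta(N^{T-r})$.

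If $Z\ge0$ vanishes outside $E$, the equality in Lemma 1(i) applies at every stage $t\ge r$. Hence

$$V_Z(w)=h\operatorname{avg}_{E_w}Z\quad(w\in\Omega_r),\qquad\text{where }h=e\prod_{t=r}^{T-1}\frac{u_t}N.\tag{12}$$

The number $h$ has a positive limit as $N\to\infty$.

Let $Z^x(\omega)=Y^x(y(\omega))/h$ on $E$, and $Z^x=0$ elsewhere. Choose $\Delta$, independent of $N$, that bounds all $Z^x$ for large $N$.

In $\mathcal P_N$, the first stage chooses $x\in L$, and the intermediate stages carry $x$ forward. In scenario $\omega$, the last stage pays any amount in $[Z^x(\omega),\Delta]$. This is a mixed-integer linear $(|L|,\Delta)$-problem.

**Lemma 3:** If $m$ is large enough, then $\liminf_Nz^*(\mathcal P_N)\ge\Gamma_r(D)-\delta$.

*Proof:* Fix $x\in L$. By (12), $V_{Z^x}(w)=Y^x(y(w))$ at stage $r$.

At stage $t<r$, give weight $u_t$ to class $x_t$ and to the classes numbered at most $(1-\alpha_t)m-2$. Give weight $\ell_t$ to the other classes. At most $(1-\alpha_t)m-1$ classes receive $u_t$, so the weights have mean at most 1 for large $N$. Their product over the stages is at least $q^m(y)$ on each type $y$, and equals $U_r$ on type $x$. Lemma 1(i) gives

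$$\varrho(Z^x)\ge\sum_{y\notin L}P(y)\,q^m(y)+P(x)\,\frac{U_r|L|}D.$$

As $N\to\infty$, the right side tends to $\operatorname{avg}_y\max\{q^m(y),U_r/D\}$. This limit does not depend on $x$, and it tends to $\Gamma_r(D)$ as $m\to\infty$. □

*Proof of Theorem 1(b):* Consider a valid scheme of size $s$ and overlap at most $D$. We construct a cheap problem that no group can distinguish from $\mathcal P_N$.

Choose $x^1,\dots,x^J\in L$ independently and uniformly, and define

$$Z^\circ(\omega)=\max\{Z^{x^j}(\omega):\ j\text{ with }\omega\in S_j\},$$

where an empty maximum is 0. Let $\mathcal P_N^\circ$ be $\mathcal P_N$ with one more first-stage option, under which the last stage pays any amount in $[Z^\circ(\omega),\Delta]$.

On $S_j$ we have $Z^\circ\ge Z^{x^j}$, so the new option adds no vector to $\mathcal Z(S_j)$. The scheme therefore returns the same value for both problems. Validity gives

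$$LB(\mathcal P_N)=LB(\mathcal P_N^\circ)\le\varrho(Z^\circ)\tag{13}$$

for every choice of the $x^j$.

Let $w\in\Omega_r$. If $y(w)\notin L$, then (12) gives $V_{Z^\circ}(w)\le1$. If $y(w)\in L$, it gives

$$V_{Z^\circ}(w)\le X_w:=\frac{|L|}D\sum_j\frac{|S_j\cap E_w|}e\,\mathbf 1\{x^j=y(w)\}.$$

The overlap condition implies $\sum_j|S_j\cap E_w|\le De$. Hence $\mathbb E[X_w]\le1$ and

$$\operatorname{Var}X_w\le\frac{|L|}{D^2}\sum_j\frac{|S_j\cap E_w|^2}{e^2}\le\frac{|L|s}{De}.$$

By monotonicity, translation equivariance and Lemma 1(i),

$$\varrho(Z^\circ)\le1+U_r\operatorname{avg}_{w\in\Omega_r}\big(V_{Z^\circ}(w)-1\big)_+.$$

Taking expectations in (13) yields

$$LB(\mathcal P_N)\le1+U_r\sqrt{\frac{|L|s}{De}}.$$

The last term tends to 0 when $s=o(N^{T-r})$. Together with Lemma 3, this proves the claim. □

This proof uses validity only for $(|L|+1,\Delta)$-problems. So part (b) persists even if the scheme knows bounds on the costs and on the number of states.

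It also shows that Proposition 1 is sharp. Suppose that the proposition held with a constant $U'<U_r$. We could then use $U'$ in the convex scheme of Section 3.4. By Theorem 3, for large $k$, this would contradict part (b) with $D=1$.

### 3.6 Limits of Convex Schemes

*Proof of Theorem 1(c):* The case $r=1$ is trivial. For $r\ge2$, use $\mathcal P_N$ with $D=1$. Then $L=[m]^{r-1}$, and $Z^x$ equals $|L|/h$ on the scenarios of $E$ with type $x$ and vanishes elsewhere. By Lemma 3, it suffices to show that every valid convex scheme of size $s<e$ satisfies

$$LB(\mathcal P_N)\le\frac1{1-s/e}.\tag{14}$$

Let $\pi\ge0$ be a subgradient of $\Phi$ at $(z^1,\dots,z^J)$. Let $\nu_{jx}\ge0$ be a subgradient of $g_j$ at $Z^x|_{S_j}$, extended by zero outside $S_j$.

Applying validity to a problem with a single policy gives $\Phi(g_1(Z),\dots,g_J(Z))\le\varrho(Z)$ for all $Z\ge0$. Also, $g_j(Z^x)\ge z^j$ for all $x$. The subgradient inequalities therefore give

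$$\varrho(Z)\ge LB+\sum_j\pi_j\big\langle\nu_{jx^j},\,Z-Z^{x^j}\big\rangle\tag{15}$$

for all $Z\ge0$ and all $x^1,\dots,x^J\in L$. Here $\langle\cdot,\cdot\rangle$ is the unweighted scalar product.

First take $Z=0$ and all $x^j=x$ in (15), and average over $x\in L$. This gives

$$LB\le\frac Ah,\qquad\text{where }A=\sum_j\sum_{\omega\in S_j\cap E}\pi_j\,\nu_{j,y(\omega)}(\omega).\tag{16}$$

Next multiply $Z$ in (15) by a scalar tending to infinity. Positive homogeneity of $\varrho$ gives

$$\sum_j\pi_j\langle\nu_{jx^j},Z\rangle\le\varrho(Z).\tag{17}$$

Select one scenario uniformly and independently from each $E_w$, and let $Z$ be the indicator of the selected scenarios. By (12), $\varrho(Z)=h/e$. If $S_j$ contains exactly one selected scenario $\omega$, set $x^j=y(\omega)$. Otherwise choose $x^j$ arbitrarily.

A given $\omega\in S_j\cap E$ is the only selected scenario in $S_j$ with probability at least $(1-s/e)/e$. All terms in (17) are nonnegative, so taking expectations gives $A(1-s/e)/e\le h/e$. Combining this with (16) proves (14). □

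Unlike part (b), this argument uses validity for costs of arbitrarily large scale. Convolutions of coherent risk measures are positively homogeneous, so for them validity at one scale implies validity at all scales.

## 4 Numerical Values of the Ratio

Table 1 evaluates (3) for groups of constant size, that is, $r=T-1$. It uses three of the risk settings of Mahmutoğulları et al. [2018], with the same parameters at every stage. The column $D=1$ is also the best ratio for convex schemes. The last column is the smallest overlap for which the ratio equals 1, given by (5).

| $T$ | $\epsilon_t$ | $\alpha_t$ | $D=1$ | $D=2$ | $D=4$ | $D=16$ | Overlap for ratio 1 |
|---|---|---|---|---|---|---|---|
| 3 | 0.3 | 0.7 | 1.70 | 1.11 | 1 | 1 | 3 |
| 3 | 0.5 | 0.8 | 3.00 | 1.80 | 1.20 | 1 | 6 |
| 3 | 0.8 | 0.9 | 8.20 | 4.51 | 2.67 | 1.28 | 41 |
| 4 | 0.3 | 0.7 | 2.89 | 1.58 | 1.11 | 1 | 6 |
| 4 | 0.5 | 0.8 | 9.00 | 4.68 | 2.52 | 1.20 | 36 |
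| 4 | 0.8 | 0.9 | 67.24 | 33.96 | 17.31 | 4.83 | 1681 |

Table 1: The worst-case ratio $\Gamma_{T-1}(D)$.

These are worst-case values in the limit of wide trees. Algorithm 1 requires $N\ge kD^2p^4$, which exceeds the branching of the usual test problems. We make no claim about its practical running time.

## 5 Conclusion

We have determined the exact worst-case strength of group subproblem bounds for nested mean-CVaR, on wide uniform trees with nonnegative costs, bounded cost-to-go and a bounded number of states. With groups of size $o(N)$, no partition strategy and no convolution of coherent risk measures avoids the factor $u_1\cdots u_{T-2}$. Overlapping groups with a nonconvex objective reduce this factor to $\Gamma_{T-1}(D)$, which is optimal and tends to 1 as the overlap grows.

The impossibility results concern the schemes of Section 2.3. They do not cover methods that exchange decisions between groups or evaluate policies on the whole tree. It remains open to find the exact ratio for other risk measures, and to obtain constructions with constants small enough for moderate trees.

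## References

G. Bayraksan, F. Maggioni, D. Faccini, and M. Yang. Bounds for multistage mixed-integer distributionally robust optimization. *SIAM Journal on Optimization*, 34, 2024.

J. R. Birge. The value of the stochastic solution in stochastic linear programs with fixed recourse. *Mathematical Programming*, 24, 1982.

B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 5, 1989.

M. B. Cohen. Ramanujan graphs in polynomial time. *Proceedings of FOCS*, 2016.

E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, 65, 2019.

O. Goldreich and A. Wigderson. Tiny families of functions with random properties: A quality-size trade-off for hashing. *Random Structures & Algorithms*, 11, 1997.

M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science*, 56, 2010.

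W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 40, 2015.

F. Maggioni, E. Allevi, and M. Bertocchi. Monotonic bounds in multistage mixed-integer stochastic programming. *Computational Management Science*, 13, 2016.

F. Maggioni and G. C. Pflug. Bounds and approximations for multistage stochastic programs. *SIAM Journal on Optimization*, 26, 2016.

F. Maggioni and A. Spinelli. A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172, 2027.

A. İ. Mahmutoğulları, Ö. Çavuş, and M. S. Aktürk. Bounds on risk-averse mixed-integer multi-stage stochastic programming problems with mean-CVaR. *European Journal of Operational Research*, 266, 2018. Preprint: Optimization Online, 2016.

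A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47, 2018.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26, 2002.

K. Ryan, S. Ahmed, S. S. Dey, D. Rajan, A. Musselman, and J.-P. Watson. Optimization-driven scenario grouping. *INFORMS Journal on Computing*, 32, 2020.

B. Sandıkçı, N. Kong, and A. J. Schaefer. A hierarchy of bounds for stochastic mixed-integer programs. *Mathematical Programming*, 138, 2013.

B. Sandıkçı and O. Y. Özaltın. A scalable bounding method for multistage stochastic programs. *SIAM Journal on Optimization*, 27, 2017.

A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

R. M. Tanner. Explicit concentrators from generalized N-gons. *SIAM Journal on Algebraic and Discrete Methods*, 5, 1984.
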